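\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Are Fitted Nonnegative Tensor Models Identifiable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

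\begin{abstract}
A nonnegative tensor model approximates a data array by a sum of $r$ nonnegative rank-one terms. The terms are then interpreted individually, on the grounds that a generic tensor of low rank has only one decomposition. However, the approximation of generic data need not be a generic point of the model. Qi, Comon and Lim raised the question of whether its decomposition is nevertheless unique. We answer this for every tensor format of order at least three, for both least squares and maximum likelihood: the answer is yes if and only if $r\le2$. For each $r\ge3$, there is an open set of positive data tensors whose best approximations have a continuum of decompositions. This includes $r=3$, where uniqueness had been asserted. The cause is a proximity bias toward a non-identifiable submodel on the boundary. Without the sign constraint, we show that this failure does not occur for ranks up to the second largest dimension.
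\end{abstract}

\section{Introduction}

The nonnegative rank-$r$ model $\cF_r$ is the set of tensors of format $n_1\times\dots\times n_d$ that are sums of at most $r$ nonnegative rank-one tensors. A \emph{fit} of a positive target tensor $h$ is a global minimizer over $\cF_r$ of the squared distance or of the Kullback--Leibler divergence from $h$. The first loss gives nonnegative PARAFAC. The second gives maximum likelihood estimation in the latent class model. A \emph{decomposition} of a nonnegative tensor is a shortest expression of it as an unordered sum of nonnegative rank-one tensors, and its length is the \emph{nonnegative rank}. We call the tensor \emph{identifiable} if it has only one decomposition.

In applications, each term of a fit stands for a chemical compound, a topic or a subpopulation. Such a reading needs three facts: a fit exists, it is unique, and it is identifiable. For least squares, the first holds for all targets \citep{LC09} and the second for generic targets \citep{QCL16a}. The third was investigated by \citet{QCL16b}, who left it open for general $r$.

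Matrices show what is at stake. A positive invertible $2\times2$ matrix has infinitely many decompositions, and avoiding this ambiguity is a main reason to collect data with three or more modes. Two terms of a tensor that share all but two of their factors behave like a matrix, but such tensors form a lower-dimensional part of $\cF_r$. The issue is whether fitting can move an open set of targets onto that part.

\citet{RAS26} study the corresponding issue for neural networks, under the name \emph{proximity bias}. Their analysis has two sides. A submodel attracts no open set of targets if the model crosses it in some direction, and it does attract one if the model lies to one side of it. We apply both sides to non-identifiable tensors.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $n_1\ge\dots\ge n_d\ge2$, and fix either loss. The fits in $\cF_r$ of a generic positive target are identifiable if and only if $r\le2$. For every $r\ge3$, there is a nonempty open set of positive targets all of whose fits have infinitely many decompositions.
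\end{theorem}

Here and below, \emph{generic} means outside a semialgebraic set of lower dimension.

\subsection{Summary of contributions}

Section~\ref{sec:negative} proves the negative part of Theorem~\ref{thm:main} and shows that the ambiguity can be large. Two terms can trade almost all the mass of the fit. If $3\le r\le n_2$, the decompositions can form a family of dimension $(r-1)(r-2)$. Section~\ref{sec:positive} proves the positive part. It also shows that, for fits with linearly independent factors in two modes, the only generic obstruction is a pair of terms supported in one matrix slice. Finally, unconstrained real approximations of generic targets have unique decompositions when $r\le n_2$. Thus, for $3\le r\le n_2$, it is the nonnegativity constraint that destroys uniqueness.

\subsection{Related work}

\paragraph{Uniqueness of decompositions.}
\citet{Kru77} gave the classical sufficient condition for uniqueness. Generic uniqueness is known in much wider ranges \citep{BCO14,COV14}, and \citet{AMR09} derived generic identifiability of latent class models from Kruskal's theorem. These results concern generic points of the model, whereas ours concern generic data.

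\paragraph{Best approximations.}
The closest work is \citet{QCL16b}. For generically identifiable formats, they obtain uniqueness of the decomposition of a least-squares fit that avoids the boundary of the model. They also state uniqueness with no condition on the boundary for $r\le3$ and $n_k\ge3$. Our results confirm the case $r=2$ and extend it to all formats and to likelihood. They contradict the case $r=3$; see Example~\ref{ex:333}. We know of no later progress on the question. Over $\mathbb C$, the best approximation of a generic tensor avoids any given proper subvariety of the model \citep{QML20}, so generic identifiability passes to fits. Over $\RR$, best approximations can fail to exist on an open set \citep{dSL08}. Generic real approximations of rank two are studied by \citet{SF17}.

\paragraph{Boundaries and active constraints.}
Likelihood maximizers in mixture models often lie on the boundary \citep{KRS15}, and boundary strata have been used to compute them in small binary formats \citep{SM18,ABE19}. Our submodels include quasi-independence models in the sense of \citet{Goo68}. Spaces of nonnegative matrix factorizations are studied by \citet{MSS03}. The two criteria in Section~\ref{sec:bias} adapt arguments of \citet{RAS26}. The first is also an instance of the principle that sharp active constraints persist under perturbation \citep{Lew02}.

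\section{Proximity bias}\label{sec:bias}

Throughout, $d\ge3$ and $n_1\ge\dots\ge n_d\ge2$. Tensor entries are indexed by the set of \emph{cells} $\Omega=\prod_k\{0,\dots,n_k-1\}$. The ambient space is $\cH=\RR^\Omega$, with orthonormal basis $(e_\omega)$. We set
\[
D=n_1\cdots n_d,\qquad P=n_2\cdots n_d,\qquad \sigma=1+\sum\nolimits_k(n_k-1)=\dim\cF_1 .
\]
The two losses are
\[
\ell_h(f)=\tfrac12\|h-f\|^2\qquad\text{and}\qquad
\ell_h(f)=\sum_{\omega}\Bigl(h_\omega\log\frac{h_\omega}{f_\omega}-h_\omega+f_\omega\Bigr).
\]
In the second, $h$ is positive and the value is $+\infty$ unless $f$ is positive. In both cases
\begin{equation}\label{eq:grad}
\nabla\ell_h(f)=W_f(f-h),
\end{equation}
where $W_f$ is the identity or $\diag(1/f_\omega)$, respectively. Nonnegative summands are bounded by their sum, so $\cF_r$ is closed and fits exist.

Following \citet{RAS26}, a model $\cF$ has proximity bias toward a subset if that subset contains a local minimizer of $\ell_h|_\cF$ for all $h$ in a nonempty open set. We certify this with a single inequality.

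\begin{definition}
Let $\cF'\subseteq\cF$ be closed sets of nonnegative tensors. We say that $\cF$ is \emph{sharp along $\cF'$ at $f\in\cF'$} if there are $c>0$ and a $C^2$ function $\Phi$ near $f$, vanishing on $\cF'$, such that
\[
\Phi(g)\ge c\,\dist(g,\cF')\qquad\text{for all $g\in\cF$ near $f$.}
\]
\end{definition}

\begin{restatable}{proposition}{onesided}\label{prop:one-sided}
Suppose that $\cF$ is sharp along $\cF'$ at a positive tensor $f$. Then every neighborhood $V$ of $f$ contains a nonempty open set of positive targets $h$ for which all global minimizers of $\ell_h|_\cF$ lie in $\cF'\cap V$.
\end{restatable}

\begin{proof}[Proof idea]
Choose $h$ with $\nabla\ell_h(f)$ close to $\varepsilon\nabla\Phi(f)$. Moving a distance $t$ off $\cF'$ then costs at least $c\varepsilon t$ and gains $O(\varepsilon^2t)$.
\end{proof}

The opposite criterion applies when the model crosses the submodel.

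\begin{restatable}{proposition}{twosided}\label{prop:two-sided}
Let $\cS\subseteq\cF\subseteq\cH$ be semialgebraic. Suppose that for every $f\in\cS$ there are a vector $v$ and a smooth function $\Delta$ near $f$ such that $f+tv\in\cF$ for all small $|t|$, the function $\Delta$ vanishes on $\cS$, and $d\Delta_f(v)\ne0$. Then, for generic $h$, no local minimizer of $\ell_h|_\cF$ with finite loss lies in $\cS$.
\end{restatable}

\begin{proof}[Proof idea]
The gradient at such a minimizer is orthogonal to a stratum of $\cS$ and also to $v$. This is one more condition than the stratum has dimensions.
\end{proof}

Both propositions are proved in Appendix~\ref{app:bias}.

\section{Rank at Least Three}\label{sec:negative}

We begin with a small instance. Complete proofs for this section are in Appendix~\ref{app:negative}.

\begin{example}[Format $3\times3\times3$, rank three]\label{ex:333}
Consider the tensors
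\begin{equation}\label{eq:example}
x+\lambda_1e_{111}+\lambda_2e_{221}+\eta\,e_{121},
\end{equation}
where $x$ is positive of rank one and $\lambda_1,\lambda_2,\eta>0$. They form a set of dimension $10$ in the $21$-dimensional model $\cF_3$. For every $t\in[0,\eta]$, the tensor \eqref{eq:example} is the sum of the rank-one tensors
\[
x,\qquad \lambda_1e_{111}+t\,e_{121},\qquad \lambda_2e_{221}+(\eta-t)\,e_{121}.
\]
Take $x$ close to $e_{000}$ and $\eta$ small, and form a target by slightly lowering the other entries with two or more nonzero indices. The first term cannot follow, because it is determined by its entries with at most one nonzero index. The two sparse terms can only add mass to the lowered entries, so they stay sparse. The fit thus keeps the form \eqref{eq:example}, and so do the fits of all nearby targets. Propositions~\ref{prop:sharp} and~\ref{prop:one-sided} make this rigorous.
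\end{example}

\subsection{Rank-One-Plus-Sparse Submodels}

The \emph{distance} between two cells is the number of coordinates in which they differ. Cells at distance one are \emph{neighbors}. The \emph{weight} of a cell is its distance from $o=(0,\dots,0)$. A \emph{box} is a product of nonempty sets of indices, so boxes are the supports of rank-one tensors.

For a cell $\omega$, let $\omega^{(k)}$ be obtained by setting all coordinates except the $k$-th to zero. If $g_o\neq0$, the only rank-one tensor that agrees with $g$ on the cells of weight at most one is
\begin{equation}\label{eq:R}
R(g)_\omega=g_o\prod_{k:\ \omega_k\ne0}\frac{g_{\omega^{(k)}}}{g_o}.
\end{equation}
Given a set $E$ of cells of weight at least two, we define the closed submodel
\[
\cF'_E=\{x+u:\ x\in\cF_1,\ u\in\cF_{r-1},\ \supp u\subseteq E\}\subseteq\cF_r .
\]

\begin{restatable}{proposition}{sharpness}\label{prop:sharp}
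Let $u$ have nonnegative rank $r-1\ge1$ and be supported on cells of weight at least three. Let $E$ be a set of cells of weight at least two. Assume that each $c\in\supp u$ lies in a box $B_c\subseteq E$ that contains every neighbor of $c$ belonging to $E$. Then $e_o+u$ has an open neighborhood $U$ such that, for every $f\in\cF'_E\cap U$:
\begin{enumerate}
\item the model $\cF_r$ is sharp along $\cF'_E$ at $f$;
\item the tensor $f$ has nonnegative rank $r$, and its decompositions are exactly those obtained by adding the term $R(f)$ to a decomposition of $f-R(f)$.
\end{enumerate}
\end{restatable}

\begin{proof}[Proof idea]
Let $\Phi(g)$ be the sum of the entries of $g-R(g)$ outside $E$. Mass that a sparse term puts outside its box raises $\Phi$ at first order, while its effect on $\Phi$ through $R(g)$ is of smaller order.
\end{proof}

Taking $E$ inside a matrix slice shows that fits inherit the ambiguity of nonnegative matrix factorization. For an $a\times b$ matrix $M$ with $a<n_1$ and $b<n_2$, put
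\[
\iota(M)=\sum_{i=1}^a\sum_{j=1}^bM_{ij}\,e_{(i,j,1,0,\dots,0)} .
\]

\begin{restatable}{theorem}{matrices}\label{thm:matrix}
Let $M$ be such a matrix, of nonnegative rank $r-1\ge1$, and let $\mathcal M$ be a neighborhood of $M$. There is a nonempty open set of positive targets for which every fit in $\cF_r$ is $x+\iota(M')$, with $x\in\cF_1$ and $M'\in\mathcal M$, and its decompositions correspond bijectively to those of $M'$.

In particular, if $3\le r\le n_2$, there is a nonempty open set of positive targets for which every fit has a family of decompositions of dimension $(r-1)(r-2)$.
\end{restatable}

\begin{proof}[Proof idea]
Use the whole $a\times b$ block as $E$ and as each $B_c$. For the last claim, take $M$ positive and invertible of size $r-1$.
\end{proof}

\subsection{All Formats and Ranks}

A nonnegative tensor is the sum of its $P$ fibers along the first mode. Hence $\cF_r=\cF_P$ for $r\ge P$. Since $P\ge4$, the next theorem gives the negative part of Theorem~\ref{thm:main}. The \emph{mass} of a tensor is the sum of its entries.

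\begin{restatable}{theorem}{allranks}\label{thm:all}
Let $3\le r\le P$. There is a nonempty open set of positive targets for which every fit in $\cF_r$ has nonnegative rank $r$ and a continuum of decompositions.

If $\dim\cF_r=r\sigma$ and $\delta>0$, the set can be chosen so that more than a fraction $1-\delta$ of the mass of each fit can be divided arbitrarily between two of its terms.
\end{restatable}

\begin{proof}[Proof idea]
If $\dim\cF_r<r\sigma$, there are more parameters than dimensions, and targets near a suitable point of the model work. If $\dim\cF_r=r\sigma$, we extend Example~\ref{ex:333} using $r-1$ cells of weight at least three, no two of them neighbors. The equality $\dim\cF_r=r\sigma$ bounds $r$ enough for these cells to exist. We never need to know which of the two cases holds.
\end{proof}

\begin{remark}[Latent class models]
For the Kullback--Leibler loss, fits scale with the target and have the same mass as the target. After normalization they are the maximum likelihood estimates in the model with $r$ latent classes. Theorem~\ref{thm:all} therefore gives a relatively open set of distributions with the following property. When sampling from any of them, the likelihood has a continuum of global maximizers, modulo relabeling, with probability tending to one.
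\end{remark}

\section{Rank Two and Unconstrained Models}\label{sec:positive}

A \emph{$(k,l)$-slice} is a set of cells obtained by fixing all coordinates other than the $k$-th and $l$-th, where $k\ne l$. The two sparse terms in Example~\ref{ex:333} lie in one $(1,2)$-slice. Their common third factor is a coordinate vector, whose direction can only be perturbed to one side. Any other common factor can be perturbed both ways.

\begin{restatable}{theorem}{slices}\label{thm:slices}
Let $r\ge2$, and let $f$ be a fit in $\cF_r$ of a generic positive target. Suppose that $f$ is a sum of $r$ nonnegative rank-one terms whose factors are linearly independent in each of two modes $k$ and $l$. Then $f$ is identifiable, unless two of these terms are supported in the same $(k,l)$-slice.
\end{restatable}

\begin{proof}[Proof idea]
By Kruskal's theorem, only terms that share all their remaining factors matter. They give a repeated eigenvalue of a matrix pencil built from $f$. Perturbing a shared factor in one term splits this eigenvalue at first order, so Proposition~\ref{prop:two-sided} applies.
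\end{proof}

The following corollary completes the proof of Theorem~\ref{thm:main}.

\begin{restatable}{corollary}{ranktwo}\label{cor:two}
For $r\le2$, every fit in $\cF_r$ of a generic positive target has nonnegative rank $r$ and is identifiable.
\end{restatable}

\begin{proof}[Proof idea]
A fit of a positive target cannot be supported in one slice.
\end{proof}

Now let $\cF_r^{\RR}$ be the set of real tensors of rank at most $r$. In this model every factor can be perturbed both ways, and the exception disappears.

\begin{restatable}{theorem}{realcase}\label{thm:real}
Let $r\le n_2$. For generic $h\in\cH$, every local minimizer of $\|h-f\|$ over $f\in\cF_r^\RR$ has rank $r$ and is a sum of $r$ real rank-one tensors in only one way, up to order.
\end{restatable}

\begin{proof}[Proof idea]
Proposition~\ref{prop:two-sided} shows that the first two flattenings of a minimizer have rank $r$. Then we argue as for Theorem~\ref{thm:slices}.
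\end{proof}

The proofs are in Appendix~\ref{app:positive}. The table records whether least-squares minimizers for generic targets, when they exist, have a unique decomposition.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Model & $r\le2$ & $3\le r\le n_2$ & $r>n_2$\\
\hline
nonnegative & Yes & No & No\\
real & Yes & Yes & not treated here\\
\hline
\end{tabular}
\end{center}

\section{Discussion}

Generic identifiability of a nonnegative tensor model does not carry over to its fits once there are three terms. Uniqueness has to be checked on the fitted factors. When two factor matrices have full column rank and the data are generic, Theorem~\ref{thm:slices} gives a sufficient check that uses only the zero patterns.

Three questions remain. Our open sets may be small, and we do not estimate their probability under a given distribution of the data. For real tensors, we do not know whether Theorem~\ref{thm:real} extends to every generically identifiable rank. Finally, our sparse terms are not symmetric, so symmetric nonnegative decompositions need a separate analysis.

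\subsection*{AI use statement}

This paper was produced by an AI system. The proofs use no computer calculation. The account of \citet{QCL16b} was not rechecked against the printed article, and no proof here depends on it.

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2019)]{ABE19}
E.~S. Allman, H.~Ba\~nos, R.~Evans, S.~Ho\c{s}ten, K.~Kubjas, D.~Lemke, J.~A. Rhodes and P.~Zwiernik. Maximum likelihood estimation of the latent class model through model boundary decomposition. \emph{J. Algebr. Stat.} 10, 2019.

\bibitem[Allman et~al.(2009)]{AMR09}
E.~S. Allman, C.~Matias and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.

\bibitem[Bocci et~al.(2014)]{BCO14}
C.~Bocci, L.~Chiantini and G.~Ottaviani. Refined methods for the identifiability of tensors. \emph{Ann. Mat. Pura Appl.} 193, 2014.

\bibitem[Bochnak et~al.(1998)]{BCR98}
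J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Chiantini et~al.(2014)]{COV14}
L.~Chiantini, G.~Ottaviani and N.~Vannieuwenhoven. An algorithm for generic and low-rank specific identifiability of complex tensors. \emph{SIAM J. Matrix Anal. Appl.} 35, 2014.

\bibitem[de~Silva and Lim(2008)]{dSL08}
V.~de~Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.

\bibitem[Goodman(1968)]{Goo68}
L.~A. Goodman. The analysis of cross-classified data: independence, quasi-independence, and interactions in contingency tables with or without missing entries. \emph{J. Amer. Statist. Assoc.} 63, 1968.

\bibitem[Kruskal(1977)]{Kru77}
J.~B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 1977.

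\bibitem[Kubjas et~al.(2015)]{KRS15}
K.~Kubjas, E.~Robeva and B.~Sturmfels. Fixed points of the EM algorithm and nonnegative rank boundaries. \emph{Ann. Statist.} 43, 2015.

\bibitem[Lewis(2002)]{Lew02}
A.~S. Lewis. Active sets, nonsmoothness, and sensitivity. \emph{SIAM J. Optim.} 13, 2002.

\bibitem[Lim and Comon(2009)]{LC09}
L.-H. Lim and P.~Comon. Nonnegative approximations of nonnegative tensors. \emph{J. Chemometrics} 23, 2009.

\bibitem[Mond et~al.(2003)]{MSS03}
D.~Mond, J.~Smith and D.~van Straten. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. \emph{Proc. R. Soc. Lond. A} 459, 2003.

\bibitem[Qi et~al.(2016a)]{QCL16a}
Y.~Qi, P.~Comon and L.-H. Lim. Uniqueness of nonnegative tensor approximations. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\bibitem[Qi et~al.(2016b)]{QCL16b}
Y.~Qi, P.~Comon and L.-H. Lim. Semialgebraic geometry of nonnegative tensor rank. \emph{SIAM J. Matrix Anal. Appl.} 37, 2016.

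\bibitem[Qi et~al.(2020)]{QML20}
Y.~Qi, M.~Micha{\l}ek and L.-H. Lim. Complex best $r$-term approximations almost always exist in finite dimensions. \emph{Appl. Comput. Harmon. Anal.} 49, 2020.

\bibitem[Ribot et~al.(2026)]{RAS26}
\'A.~Ribot, Y.~Alexandr and A.~Seigal. Do neural models prefer their submodels? arXiv:2610.28439, 2026.

\bibitem[Seigal and Mont\'ufar(2018)]{SM18}
A.~Seigal and G.~Mont\'ufar. Mixtures and products in two graphical models. \emph{J. Algebr. Stat.} 9, 2018.

\bibitem[Stegeman and Friedland(2016)]{SF17}
A.~Stegeman and S.~Friedland. On best rank-2 and rank-(2,2,2) approximations of order-3 tensors. arXiv:1604.06011, 2016.

\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

We use the following standard facts \citep[Chapter~2]{BCR98}. A semialgebraic set is a finite union of smooth semialgebraic manifolds. Semialgebraic maps do not increase dimension. The dimension of a semialgebraic family is at most that of its base plus the largest dimension of a fiber. A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A=\dim\overline A$.

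\section{Proofs of the Proximity Bias Criteria}\label{app:bias}

\begin{lemma}\label{lem:localize}
Let $f\in\cF$ be positive. If $h_j\to f$ and $g_j$ minimizes $\ell_{h_j}|_\cF$, then $g_j\to f$.
\end{lemma}

\begin{proof}
We have $0\le\ell_{h_j}(g_j)\le\ell_{h_j}(f)\to0$. This settles the squared distance. The Kullback--Leibler loss is $\ell_h(g)=\sum_\omega h_\omega\varphi(g_\omega/h_\omega)$ with $\varphi(t)=t-1-\log t\ge0$, and $\varphi(t)\to0$ forces $t\to1$.
\end{proof}

\onesided*

\begin{proof}
For $\varepsilon>0$, let
\[
O_\varepsilon=\{h:\ \|W_f(f-h)-\varepsilon\nabla\Phi(f)\|<\varepsilon^2\}.
\]
Since $W_f$ is invertible, this set is open and nonempty, and it shrinks to $f$ as $\varepsilon\to0$. Fix a closed ball $K\subseteq V$ around $f$, consisting of positive tensors, on which $\Phi$ has the properties in the definition of sharpness. Let $h\in O_\varepsilon$, and let $g$ be a global minimizer of $\ell_h|_\cF$. For small $\varepsilon$, both $h$ and $g$ lie in $K$, by Lemma~\ref{lem:localize}.

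Put $L=\ell_h-\varepsilon\Phi$. Then $\|\nabla L(f)\|<\varepsilon^2$, by \eqref{eq:grad}. The Hessian of $\ell_h$ at $z$ is the identity or $\diag(h_\omega/z_\omega^2)$. So there are constants $0<\mu\le\Lambda$, independent of $h$ and of small $\varepsilon$, with $\mu I\preceq\nabla^2L\preceq\Lambda I$ on $K$. From $\Phi(g)\ge0=\Phi(f)$ and $\ell_h(g)\le\ell_h(f)$ we get
\[
0\ge L(g)-L(f)\ge-\varepsilon^2\|g-f\|+\tfrac\mu2\|g-f\|^2 ,
\]
so $\|g-f\|\le2\varepsilon^2/\mu$.

Let $s$ be a point of $\cF'$ nearest to $g$. Then $\|s-f\|\le4\varepsilon^2/\mu$. For small $\varepsilon$, the segment from $s$ to $g$ lies in $K$, and $\|\nabla L\|\le(1+4\Lambda/\mu)\varepsilon^2$ on it. Since $s\in\cF$ and $\Phi(s)=0$,
\[
0\ge\ell_h(g)-\ell_h(s)=\varepsilon\Phi(g)+L(g)-L(s)\ge\bigl(c\varepsilon-(1+4\Lambda/\mu)\varepsilon^2\bigr)\|g-s\| .
\]
For small $\varepsilon$ this forces $g=s\in\cF'$.
\end{proof}

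\twosided*

\begin{proof}
For the Kullback--Leibler loss, we first intersect $\cS$ with the set of positive tensors. The hypothesis passes to subsets of $\cS$, so we may assume that $\cS$ is a smooth manifold, of dimension $m$.

Let $N_\cF(f)$ be the set of vectors that have nonpositive inner product with every limit of a sequence $(f_j-f)/\tau_j$, where $f_j\in\cF$, $f_j\to f$ and $\tau_j>0$. If $f$ is a local minimizer, a first-order expansion of $\ell_h$ gives $W_f(h-f)\in N_\cF(f)$. The set
\[
Y=\{(f,h)\in\cS\times\cH:\ W_f(h-f)\in N_\cF(f)\}
\]
is semialgebraic, by the Tarski--Seidenberg theorem.

The vectors $\pm v$ and all vectors of the tangent space $T_f\cS$ are limits of the above kind. Hence $N_\cF(f)$ is orthogonal to $T_f\cS+\RR v$. This space has dimension $m+1$, because $d\Delta_f$ vanishes on $T_f\cS$ but not on $v$. Therefore $\dim Y\le m+(D-m-1)<D$. The projection of $Y$ to the second factor contains all targets with a local minimizer in $\cS$.
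\end{proof}

\section{Proofs for Rank at Least Three}\label{app:negative}

\subsection{Sharpness}

\sharpness*

\begin{proof}
Put $f_0=e_o+u$. Let $\Gamma$ be the set of cells of weight at least two that are not in $E$, and let $\one_\Gamma$ be its indicator tensor. Consider a tensor $g$ near $f_0$ and any expression
\begin{equation}\label{eq:expr}
g=x_0+x_1+\dots+x_{r-1},\qquad x_i\in\cF_1 .
\end{equation}

\emph{Step 1: locating the terms.} We claim that, for $g$ close enough to $f_0$, all $x_i$ are nonzero and, after reordering, each $x_i$ with $i\ge1$ attains its largest entry at a cell $c_i\in\supp u$.

Otherwise, take expressions violating the claim with $g\to f_0$. Since $0\le x_i\le g$, we may assume that $x_i\to\bar x_i\in\cF_1$, with $\sum_i\bar x_i=f_0$. A box that contains $o$ and another cell also contains a neighbor of $o$, and $f_0$ vanishes at those neighbors. So each $\bar x_i$ is a multiple of $e_o$ or is supported in $\supp u$. The terms of the second kind add up to $u$, so at least $r-1$ of them are nonzero. Thus, after reordering, $\bar x_0=e_o$ and the other $\bar x_i$ are nonzero and supported in $\supp u$. The claim then holds far enough along the sequence, a contradiction.

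\emph{Step 2: truncating the terms.} For $i\ge1$, let $y_i$ be obtained from $x_i$ by setting the entries in $B_{c_i}$ to zero. The restriction of a rank-one tensor to a box has rank at most one. So $x_i-y_i$ lies in $\cF_1$ and is supported in $E$. With $y=\sum_{i\ge1}y_i$, we obtain $s:=g-y\in\cF'_E$.

Let $\omega\notin B_{c_i}$. Choose a mode $k$ such that $\omega_k$ is not in the $k$-th side of this box, and let $\omega'$ be $c_i$ with its $k$-th coordinate replaced by $\omega_k$. Then $\omega'$ is a neighbor of $c_i$ outside $B_{c_i}$, so $\omega'\notin E$ by assumption. It has weight at least two, so $\omega'\in\Gamma$. Every factor of $x_i$ is largest at the corresponding coordinate of $c_i$, which gives $(x_i)_\omega\le(x_i)_{\omega'}$. Hence each entry of $y_i$ is at most $\langle\one_\Gamma,y_i\rangle$. Summing over $i$ yields
\begin{equation}\label{eq:leak}
\|y\|\le\sqrt D\,\langle\one_\Gamma,y\rangle\le\sqrt D\,\langle\one_\Gamma,g\rangle .
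\end{equation}
As $f_0$ vanishes on $\Gamma$, it follows that $s\to f_0$ when $g\to f_0$.

\emph{Step 3: the inequality.} For $g_o\ne0$, define
\[
\Phi(g)=\langle\one_\Gamma,\ g-R(g)\rangle .
\]
Suppose that $g=x+u'$ with $x\in\cF_1$ and $\supp u'\subseteq E$. Then $g$ agrees with $x$ on $\Gamma$ and on the cells of weight at most one. So $R(g)=x$ and $\Phi(g)=0$. Thus $\Phi$ vanishes on $\cF'_E$.

For $\omega\in\Gamma$, the product in \eqref{eq:R} has at least two factors, each of which vanishes at $f_0$. Therefore $\nabla\Phi(f_0)=\one_\Gamma$. Fix a ball around $f_0$ on which $\|\nabla\Phi-\one_\Gamma\|\le1/(2\sqrt D)$. Choose the open neighborhood $U$ so small that, for $g\in\cF_r\cap U$, Step~1 applies and both $g$ and $s$ lie in this ball. The mean value theorem and \eqref{eq:leak} give
\begin{equation}\label{eq:sharp}
\Phi(g)=\Phi(s+y)-\Phi(s)\ge\langle\one_\Gamma,y\rangle-\frac{\|y\|}{2\sqrt D}\ge\frac{\|y\|}{2\sqrt D}.
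\end{equation}
Since $\|y\|\ge\dist(g,\cF'_E)$, this proves the first assertion.

For the second, take $g=f\in\cF'_E\cap U$. Its nonnegative rank is $r$, because no term in \eqref{eq:expr} can vanish. Since $\Phi(f)=0$, inequality \eqref{eq:sharp} gives $y=0$ for every decomposition. So $x_1,\dots,x_{r-1}$ are supported in $E$ and $x_0=R(f)$. It follows that $f-R(f)$ has nonnegative rank $r-1$, and each of its decompositions extends to one of $f$.
\end{proof}

\matrices*

\begin{proof}
Apply Proposition~\ref{prop:sharp} to $u=\iota(M)$ and
\[
B_c=E=\{1,\dots,a\}\times\{1,\dots,b\}\times\{1\}\times\{0\}^{d-3}.
\]
Choose a positive rank-one tensor $x$ so close to $e_o$ that $f=x+u\in U$. On $\cF'_E\cap U$, the matrix $M'$ defined by $g-R(g)=\iota(M')$ depends continuously on $g$, and it equals $M$ at $f$. The first claim follows from Proposition~\ref{prop:one-sided}, with $V\subseteq U$ a small neighborhood of $f$.

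For the second claim, let $\mathcal M$ be the set of positive invertible matrices of size $r-1$, and let $M'\in\mathcal M$. If $G$ is a nonnegative matrix with unit diagonal that is close to the identity, then $G^{-1}M'$ is positive. So $M'=G\cdot G^{-1}M'$ gives a decomposition. This decomposition determines the columns of $G$ up to scale and order, and hence it determines $G$. There are $(r-1)(r-2)$ free entries in $G$.
\end{proof}

\subsection{Choosing the cells}

\begin{lemma}\label{lem:cells}
Let $3\le r\le P$ and $\dim\cF_r=r\sigma$. Then there are cells $c_1,\dots,c_{r-1}$ of weight at least three, at pairwise distance at least two, such that $c_1$ and $c_2$ are at distance exactly two.
\end{lemma}

\begin{proof}
Call $(\omega_2,\dots,\omega_d)$ the \emph{tail} of a cell $\omega$. Let $w_1$, $w_2$ and $w$ be the numbers of tails with exactly one, exactly two, and at least two nonzero coordinates. Then $P=1+w_1+w$ and $\sigma=n_1+w_1$, and there are $n_1w-w_2$ cells of weight at least three. The inequality $r\sigma\le D=n_1P$ reads
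\begin{equation}\label{eq:count}
n_1(r-1)\le n_1w-(r-n_1)w_1 .
\end{equation}

We first check that $r-1\le w$. For $r\ge n_1$, this follows from \eqref{eq:count}. For $r<n_1$, the model lies in the set of $n_1\times P$ matrices of rank at most $r$. So $r\sigma\le r(n_1+P-r)$, which says $r-1\le w$.

Call a tail \emph{diagonal} if it has exactly two nonzero coordinates and these are equal. Distinct diagonal tails differ in at least two coordinates. Their number is $t=\sum_{2\le k<l\le d}(n_l-1)$, and
\[
w_2=\sum_{2\le k<l\le d}(n_k-1)(n_l-1)\le w_1t .
\]
We now find $r-1$ cells of weight at least three at pairwise distance at least two.

\emph{Case $r-n_1\ge t$.} By \eqref{eq:count}, we have $n_1(r-1)\le n_1w-w_2$. So some $r-1$ cells of weight at least three have the same coordinate sum modulo $n_1$. No two of them are neighbors, because $n_k\le n_1$ for all $k$.

\emph{Case $r-n_1<t$.} Take $\min(t,r-1)$ diagonal tails and give each the first coordinate $1$. If $t<r-1$, we still need $r-1-t\le n_1-2$ cells. Since $r-1\le w$, we can choose that many further distinct tails with at least two nonzero coordinates. Give them distinct first coordinates from $\{2,\dots,n_1-1\}$. Any two of the resulting cells either have distinct diagonal tails, or differ both in the first coordinate and in the tail.

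If two of the cells are at distance two, we relabel and are done. Otherwise, move $c_1$ toward $c_2$ one coordinate at a time, starting with the coordinates in which $c_2$ is nonzero. Its weight stays at least three. Its distance from $\{c_2,\dots,c_{r-1}\}$ starts at three or more and changes by at most one per step. Stop when this distance first equals two, and relabel.
\end{proof}

\allranks*

\begin{proof}
Since $\dim\cF_r\le r\sigma$, there are two cases.

\emph{Case $\dim\cF_r=r\sigma$.} Take the cells from Lemma~\ref{lem:cells}, and let $p$ be a common neighbor of $c_1$ and $c_2$. It has weight at least two and is not one of the $c_i$. Put
\[
u=\sum\nolimits_ie_{c_i},\qquad E=\{c_1,\dots,c_{r-1},p\}.
\]
A box with more than one cell contains two neighbors, so $u$ has nonnegative rank $r-1$. Let $B_{c_i}=\{c_i,p\}$ if $p$ is a neighbor of $c_i$, and $B_{c_i}=\{c_i\}$ otherwise. The hypotheses of Proposition~\ref{prop:sharp} hold; let $U$ be the neighborhood it provides.

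Choose a small $\eta>0$, and then a positive rank-one tensor $x$ close to $e_o$, so that
\[
f=x+u+\eta e_p\in U\qquad\text{and}\qquad x_p<\delta\eta .
\]
The tensor $f$ is positive. It lies in $\cF'_E$, because $e_{c_1}+\eta e_p$ has rank one.

For $\theta>0$, let $\Theta$ multiply the entry at $\omega$ by $\theta^{\#\{k:\ \omega_k=p_k\}}$. This invertible linear map rescales one index in each mode, so it preserves supports and nonnegative ranks. Hence $\cF_r$ is sharp along $\cF'_E$ at $\Theta f$, with the function $\Phi\circ\Theta^{-1}$, and all points of $\cF'_E$ near $\Theta f$ have nonnegative rank $r$. Each such point has the form
\[
g=R(g)+\sum\nolimits_i\lambda_i(g)\,e_{c_i}+\eta(g)\,e_p ,
\]
with coefficients that are continuous in $g$ and therefore positive. For $0\le\tau\le\eta(g)$, the terms
\[
R(g),\qquad \lambda_1(g)e_{c_1}+\tau e_p,\qquad \lambda_2(g)e_{c_2}+(\eta(g)-\tau)e_p,\qquad \lambda_i(g)e_{c_i}\quad(i\ge3)
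\]
form a decomposition of $g$. Different values of $\tau$ give different decompositions.

As $\theta\to\infty$, the ratio of $\eta(\Theta f)=\theta^d\eta$ to the mass of $\Theta f$ tends to $\eta/(\eta+x_p)>1-\delta$. Fix $\theta$ for which this ratio exceeds $1-\delta$. Applying Proposition~\ref{prop:one-sided} to a small neighborhood of $\Theta f$ proves both assertions.

\emph{Case $\dim\cF_r<r\sigma$.} There are $P$ cells whose coordinate sum is divisible by $n_1$, and no two of them are neighbors. The indicator tensor of $r$ of them has nonnegative rank $r$. So $\cF_{r-1}$ is a proper closed subset of $\cF_r$.

By \eqref{eq:R}, the positive rank-one tensors form a manifold parametrized by $\RR_{>0}^\sigma$. Let $\Psi:\RR_{>0}^{r\sigma}\to\cH$ add $r$ such tensors. The image of this rational map is dense in $\cF_r$, so the largest rank of $d\Psi$ is $\dim\cF_r$. This rank is attained on a dense open set. Let $Z$ be the set of parameters at which it is attained and $\Psi\notin\cF_{r-1}$. Then $Z$ is open, nonempty and semialgebraic, and $\cS=\Psi(Z)$ has dimension $\dim\cF_r$. Each point of $\cS$ is positive and has nonnegative rank $r$. By the constant rank theorem, its fiber has positive dimension, so it has a continuum of decompositions.

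We finish with the argument that \citet{RAS26} use for submodels of full dimension. Let $A=\cF_r\setminus\cS$. If $\cS\subseteq\overline A$, then $\cS\subseteq\overline A\setminus A$, so $\dim\cS<\dim A\le\dim\cF_r$, a contradiction. Hence some $f\in\cS$ has a neighborhood in $\cF_r$ that is contained in $\cS$. By Lemma~\ref{lem:localize}, all fits of all targets close to $f$ lie in $\cS$.
\end{proof}

\section{Proofs for Rank Two and Unconstrained Models}\label{app:positive}

We use the following case of the theorem of \citet{Kru77}. Let $r\ge2$ and $f=\sum_{i=1}^ra_i\otimes b_i\otimes z_i$. Suppose that the $a_i$ are linearly independent, the $b_i$ are linearly independent, and the $z_i$ are pairwise linearly independent. Then $f$ has rank $r$ as a three-way tensor, and its $r$ terms are unique up to order.

\slices*

\begin{proof}
There are finitely many pairs of modes, so we fix $k$ and $l$. Write each term as $a_i\otimes b_i\otimes z_i$, where $a_i$ and $b_i$ are the factors in these modes and $z_i\neq0$ is the product of the other factors. Group the $z_i$ into classes of proportional tensors.

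For $1\le m<r$, let $\cS_m$ be the set of sums of $r$ nonnegative rank-one terms such that the $a_i$ are independent, the $b_i$ are independent, there are exactly $m$ classes, and some class has at least two members and is not supported on a single entry. This set is semialgebraic. By Kruskal's theorem, it is enough to show that fits of generic targets avoid every $\cS_m$. We verify the hypothesis of Proposition~\ref{prop:two-sided} at a point $f=\sum_ia_i\otimes b_i\otimes z_i$ of $\cS_m$.

\emph{The direction.} Say $z_1$ and $z_2$ are proportional, and a factor $q$ of $z_1$ has at least two positive entries. Let $\dot z$ be obtained from $z_1$ by replacing $q$ with a coordinate vector in its support. Then $z_1$ and $\dot z$ are linearly independent, and $z_1+t\dot z$ is nonnegative of rank one for small $|t|$. So $v=a_1\otimes b_1\otimes\dot z$ satisfies $f+tv\in\cF_r$.

\emph{The function.} Choose generic linear functionals $\alpha$ and $\beta$ on the space containing the $z_i$. Then all $\alpha(z_i)$ are nonzero, the ratios $\lambda_i=\beta(z_i)/\alpha(z_i)$ distinguish the classes, and
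\[
\lambda_1(t)=\frac{\beta(z_1+t\dot z)}{\alpha(z_1+t\dot z)}\qquad\text{satisfies}\qquad\lambda_1'(0)\ne0 .
\]
Let $A^-$ and $B^-$ be left inverses of the matrices with columns $a_i$ and $b_i$. Write $g(\alpha)$ for the $n_k\times n_l$ matrix obtained by contracting a tensor $g$ with $\alpha$. Near $f$, define the smooth $r\times r$ matrix functions
\[
G_\alpha(g)=A^-g(\alpha)(B^-)^\top,\qquad G_\beta(g)=A^-g(\beta)(B^-)^\top,\qquad X(g)=G_\beta(g)G_\alpha(g)^{-1}.
\]
Let $I$ consist of the index $1$ and one index from each of the $m$ classes, where the index $2$ represents the class of $z_1$. Put
\[
\Delta(g)=\det\bigl[(X(g)^j)_{ii}\bigr]_{i\in I,\ 0\le j\le m}.
\]

Suppose that $g=\sum_ia_i'\otimes b_i'\otimes z_i'\in\cS_m$ is near $f$, with factor matrices $A'$ and $B'$. Then $G_\alpha(g)=(A^-A')\diag(\alpha(z_i'))(B^-B')^\top$ is invertible, and so are its three square factors. Hence $X(g)$ is similar to $\diag(\beta(z_i')/\alpha(z_i'))$. Its minimal polynomial has degree at most $m$, which gives $\Delta(g)=0$.

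On the other hand, $X(f+tv)=\diag(\lambda_1(t),\lambda_2,\dots,\lambda_r)$. So $\Delta(f+tv)$ is a Vandermonde determinant, in which only the factor $\lambda_1(t)-\lambda_2$ vanishes at $t=0$. This zero is simple, so $d\Delta_f(v)\ne0$.
\end{proof}

\ranktwo*

\begin{proof}
Let $f$ be a fit of a positive target $h$, and put $\nu=W_f(h-f)$. Suppose that $f\in\cF_{r-1}$, where $\cF_0=\{0\}$. Then $f+te_\omega\in\cF_r$ for all $t\ge0$ and all $\omega$, so $\nu\le0$ and $f\ge h>0$. Scaling $f$ gives $\langle\nu,f\rangle=0$. Hence $\nu=0$ and $h=f\in\cF_1$, which excludes generic $h$. So $f$ has nonnegative rank $r$, and the case $r=1$ follows.

Let $r=2$. The two terms of a decomposition of $f$ have independent factors in at least two modes $k$ and $l$, since otherwise their sum would have rank one. By Theorem~\ref{thm:slices}, it remains to exclude that $f$ is supported in one $(k,l)$-slice. For the Kullback--Leibler loss this is immediate, since fits are positive. For the squared distance, choose a third mode. The factors of both terms in that mode would be multiples of the same coordinate vector. Add $t$ times a different coordinate vector to this factor in the first term. This stays in $\cF_2$ and adds mass only at cells where $f_\omega=0<h_\omega$. It lowers the loss for small $t>0$, a contradiction.
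\end{proof}

\realcase*

\begin{proof}
Fix $k\in\{1,2\}$ and $0\le\rho<r$. Let $\cS$ be the set of tensors in $\cF_r^\RR$ whose $n_k\times(D/n_k)$ flattening has rank $\rho$. Both sides of this flattening are at least $r$. Each $f\in\cS$ can be written as $\sum_{i=1}^ra_i\otimes y_i$, where the $a_i\in\RR^{n_k}$ may be zero and the $y_i$ are linearly independent rank-one tensors in the other modes. Indeed, start from any expression with at most $r$ terms, rewrite it using a maximal independent subset of the $y_i$, and extend that subset by further rank-one tensors.

Some $y_i$ lies outside the row space of the flattening, and some $a\in\RR^{n_k}$ lies outside its column space. Put $v=a\otimes y_i$. Then $f+tv\in\cF_r^\RR$ for all $t$. In suitable bases, the flattening of $f+tv$ is diagonal, with entries $1$ repeated $\rho$ times, then $t$, and then zeros. The leading minor $\Delta$ of size $\rho+1$ in these bases vanishes on $\cS$, and $\Delta(f+tv)=t$.

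By Proposition~\ref{prop:two-sided}, the first two flattenings of any local minimizer $f$ for a generic target have rank $r$. So $f$ has rank $r$, and its $r$ terms have independent factors in modes $1$ and $2$. For $r=1$ there is nothing more to prove. For $r\ge2$, repeat the proof of Theorem~\ref{thm:slices} with real terms, omitting the condition on supports from the definition of $\cS_m$. That condition was used only to construct $\dot z$. Here we may replace any factor of $z_1$ by any vector independent of it. We conclude that the $z_i$ are pairwise independent, and Kruskal's theorem gives uniqueness.
\end{proof}

\end{document}
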